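# How Smooth Can a Gauge Symmetry Be and Still Be Imposed by Averaging?

Claude

*Autonomous unpublished manuscript*

## Abstract

A gauge transformation chooses an element of a symmetry group at every point of space. These transformations form a group without Haar measure. Averages over it can approach invariance, as tested by bounded uniformly continuous observables, exactly when it is amenable. Carey and Grundling asked in 2004 whether the gauge groups of class $C^k$ and $H^k$ are amenable. In this paper we find the regularity at which the answer changes. For maps from a closed connected manifold of dimension at least three to a compact connected non-abelian Lie group, the closure of the smooth maps in $C^s$, or in $C^0\cap H^s$, is amenable if and only if $s<1$. Below one derivative we construct random fields that absorb the exponential of any smooth generator, up to an error of vanishing amplitude and bounded slope. At one derivative we construct a single observable on which every averaging distribution fails. The two constructions also classify the gauge groups of all closed connected matrix groups over such manifolds.

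## 1 Introduction

A compact symmetry can be imposed on a model or a data distribution by averaging against Haar measure. Mendiratta, Lee and Gang [12] asked which other symmetries of physics allow this. For finite-dimensional Lie groups they separated the roles of volume growth, amenability and invariance of the data (see also [20]).

The symmetries of the strong and electroweak interactions are local, so they lie outside that analysis. On a finite lattice the gauge group is compact and averaging presents no difficulty. In the continuum one must decide when two gauge transformations count as close, that is, how many of their derivatives an observable may see. The existence of invariant averages then becomes the question of Carey and Grundling [2], who wanted them in order to construct gauge-invariant vacuum states. We show that, in dimensions three and higher, non-abelian gauge averaging fails at exactly one derivative.

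**Our contributions.** Section 3 states the classification, for maps from a closed connected manifold of dimension $d\ge3$ to a closed connected matrix group. For $\mathrm{SU}(n)$ it settles, in these dimensions, all the $C^k$ and $H^k$ groups in the question of [2]. In Section 4 we show that averaging already fails for continuous gauge transformations of finite energy. This covers the critical case $C^1$, and also groups such as $H^2$ in dimension three whose elements need not be continuously differentiable. In Section 5 we construct averages that work for every Hölder exponent below one, in every dimension. Section 6 discusses what the results mean for augmentation.

**Related work.** Amenability of continuous path and loop groups follows from work of Malliavin and Malliavin [11]. Pestov proved it for paths and loops of finite energy [16], after proving the related property of skew-amenability [15]. These results concern $d=1$, and [16] records the other cases of the question as open. Our obstruction shows that the finite-energy theorem does not extend to $d\ge3$. In arbitrary dimension, amenability is known for topologies coarser than uniform convergence [1, 2, 5]. Appendix C credits the methods we borrow.

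## 2 Preliminaries

We refer to [6, 7] for amenability and to [18] for homotopy theory.

**Gauge groups.** Let $M$ be a closed connected manifold of dimension $d$, and let $G$ be a closed connected subgroup of some $\mathrm{SL}_n(\mathbb R)$. Every compact connected Lie group is of this form. For $s\ge0$ and $1\le p\le\infty$, the *gauge group* $\mathcal G^{s,p}$ is the closure of $C^\infty(M,G)$ in the norm
$$\|g\|_\infty+\|g\|_{W^{s,p}},$$
where for $p=\infty$ the second term is the $C^s$ norm. It is a topological group under pointwise multiplication. When $sp>d$ the first term is redundant, and we recover the usual Sobolev gauge group.

**Observables and defect.** An *observable* on a topological group is a bounded function $F$ such that $\sup_g|F(kg)-F(g)|\to0$ as $k\to1$. An example is the loss of a model on the transformed input $gx$, if that loss is bounded and uniformly insensitive to small transformations. The *defect* of a probability distribution $\nu$ at a group element $h$ is
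$$\mathrm{def}_h(\nu,F)=\Big|\int F(hg)\,d\nu(g)-\int F(g)\,d\nu(g)\Big|.$$
It measures how well $F$ distinguishes augmented data from their translate by $h$.

**Amenability.** A topological group is *amenable* if its observables admit a left-invariant mean. This holds if and only if some net of distributions has defect tending to zero for all $h$ and $F$. It is also equivalent to the existence of a fixed point for every continuous affine action on a nonempty compact convex set.

Solvable groups are amenable. Amenability passes to dense subgroups, and along continuous homomorphisms with dense image. The group $G$ is amenable if and only if its semisimple Levi subgroup $K$ is compact.

## 3 The threshold

**Theorem 1** (Which local symmetries can be averaged)**.** *Let $d\ge3$, and assume $p\ge2$ or $sp>d$. Then $\mathcal G^{s,p}$ is amenable if and only if either $G$ is solvable, or $G$ is amenable and $s<1$.*

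In particular, for compact non-abelian $G$ the condition is $s<1$. Table 1 applies the theorem to the usual gauge groups and to the symmetries listed in [12].

Table 1: Amenability of global and local symmetries, under the hypotheses of Theorem 1.

| $G$ | global | local, $s<1$ | local, $s\ge1$ |
|---|---|---|---|
| $\mathrm U(1)$, translations, changes of units, $\mathrm{Heis}_3$, $\mathrm{Aff}(1)$, $\mathrm{SIM}(2)$ | yes | yes | yes |
| $\mathrm{SU}(n)$ for $n\ge2$, $\mathrm{SO}(3)$, $\mathrm{SE}(3)$ | yes | yes | no |
| $\mathrm{SO}(1,3)^+$, $\mathrm{SO}(1,4)^+$ | no | no | no |

Two cases are immediate. If $G$ is solvable, so is $\mathcal G^{s,p}$. If $G$ is not amenable, neither is $\mathcal G^{s,p}$, since evaluation at a point maps it continuously onto $G$. The next two sections treat the remaining case, in which $K$ is compact and nontrivial.

## 4 Failure at one derivative

**Proposition 1** (An observable that defeats every average)**.** *Let $d\ge3$ and let $G$ be amenable but not solvable. There are an observable $F:\mathcal G^{1,2}\to\mathbb R^{n_0}$, a smooth family $(h_t)_{t\in\mathbb R^{n_0}}$ of smooth gauge transformations, and a smooth compactly supported probability density $\pi$, such that*
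$$-\int\nabla\pi(t)\cdot F(h_tg)\,dt\ \ge\ 1\qquad\text{for every }g\in\mathcal G^{1,2}.\tag{1}$$

Since $\int\nabla\pi=0$, every distribution $\nu$ has $\mathrm{def}_{h_t}(\nu,F)\ge1/\|\nabla\pi\|_1$ for some $t$ in the support of $\pi$. Likewise, a mean commutes with the integral in (1), because $t\mapsto F(h_t\,\cdot)$ is norm-continuous. An invariant mean would therefore give $0\ge1$.

Under the hypotheses of Theorem 1, $W^{s,p}$ embeds in $H^1$ whenever $s\ge1$. So $F$ restricts to an observable on $\mathcal G^{s,p}$, which proves the negative half of the theorem. The same argument applies to $C^\infty(M,G)$.

The proof is in Appendix A. It starts from the mean of the connection $dg\,g^{-1}$ over a cube. This quantity has positive divergence along the affine generators, but it is unbounded. We therefore average it one scale at a time. Where it grows, we replace it by a quadratic current, whose divergence is positive because $\mathbb R^3$ carries a positive, strictly superharmonic function. At exactly one derivative the errors do not decay from scale to scale, so each of them has to be paid for by these replacements.

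## 5 Averaging below one derivative

**Proposition 2** (Random fields that absorb a gauge transformation)**.** *Let $K$ be compact, connected and semisimple, and let $D\ge1$. There are compactly supported distributions $\nu_N$ on $\mathrm{Lip}([0,1]^D,K)$ with the following property. For every smooth $X:[0,1]^D\to\mathfrak k$ there is a constant $C$ such that, for all large $N$, two samples $g,g'$ of $\nu_N$ can be coupled so that almost surely*
$$g'=k\,e^Xg,\qquad\|k-1\|_\infty\le C/N,\qquad\|\nabla k\|_\infty\le C.$$

The fields take independent Haar-distributed values on a grid of mesh $1/N$ and are filled in cell by cell (Appendix B). The difficulty is topological. From dimension three on, a cell can carry an integer winding number. These numbers must stay bounded while the coupling preserves the law exactly.

**Proof of the positive half of Theorem 1.** Fix $s<\alpha<1$. Write $\mathcal L(G)$ for $\mathrm{Lip}(M,G)$ with the $C^\alpha$ topology, and $\mathcal L_0(G)$ for its normal subgroup of null-homotopic maps. This subgroup is generated by the maps uniformly close to $1$.

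Embed $M$ in a cube and restrict the fields of Proposition 2 to $M$. The errors satisfy $\|k-1\|_{C^\alpha}=O(N^{\alpha-1})$. Hence a weak* cluster point of the $\nu_N$ is a mean on $\mathcal L_0(K)$ that is invariant under $e^X$ for all smooth $X$. These elements generate a dense subgroup, so $\mathcal L_0(K)$ is amenable.

Now let $\mathcal L(G)$ act on a compact convex set, and let $G_{\rm rad}$ be the radical of $G$. The solvable normal subgroup $\mathcal L(G_{\rm rad})$ has a nonempty invariant set of fixed points, and this set contains a point fixed by $\mathcal L_0(K)$. By the Levi decomposition near the identity, that point is fixed by $\mathcal L_0(G)$. The quotient $[M,G]$ is nilpotent [18, Ch. X], so it fixes one of the fixed points of $\mathcal L_0(G)$.

Thus $\mathcal L(G)$ is amenable, and so is its dense subgroup of smooth maps. That subgroup maps continuously and densely into $\mathcal G^{s,p}$. □

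## 6 Discussion

For $d\ge3$ the two propositions almost touch. A gauge transformation can be absorbed up to an error of arbitrarily small amplitude and bounded slope, but the slope cannot be made small, even in mean square. An observable that is uniformly continuous in a Hölder norm below one cannot detect such an error. One that sees first derivatives can.

The obstruction also applies to the worst-case defect over bounded models studied in [12], which for a free action is the total variation distance between the averaging distribution and its translate. By Proposition 1, this distance cannot be uniformly small over the family $h_t$ for any distribution on continuous finite-energy gauge transformations. For non-abelian compact gauge symmetry in the continuum, with $d\ge3$, a guarantee over all such models needs another method, such as an invariant architecture or gauge fixing.

**Limitations.** We do not treat $s\ge1$ in dimensions one and two, or $s\ge1$ with $p<2$ and $sp\le d$. Our topologies always include uniform convergence, and the theorem is stated for trivial bundles. The positive result concerns uniformly continuous observables. It gives neither invariance in total variation nor a guarantee on the risk of an averaged model.

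## A Proof of Proposition 1

**Conventions.** Identify $\mathfrak k$ with the quotient of $\mathfrak g$ by its radical, and give it minus the Killing form as inner product. Summing over an orthonormal basis, we then have $\sum_e\langle[e,y],[e,z]\rangle=\langle y,z\rangle$.

Let $I=[-\frac12,\frac12]^3$. For smooth $g:I\to G$, let $A$ be the image in $\mathfrak k^3$ of $(\partial_kg\,g^{-1})_{k\le3}$. Write $D_X$ for the derivative along $e^{tX}g$ at $t=0$. Replacing $X$ by its image in $\mathfrak k$, we have
$$D_XA=\nabla X+[X,A].$$
The generators $X_\alpha=x_ke$, with $k\le3$ and $e$ in the basis, have slopes $q_\alpha$ that form an orthonormal basis of $\mathfrak k^3$. There are $n_0=3\dim\mathfrak k$ of them.

We will find an integer $L$, a constant $C$, and for every depth $j$ a function $b$ of $A$, such that whenever $\|A\|_\infty\le L^j$,
$$|b|\le C,\qquad|D_Xb|\le C\|X\|_{H^1(I)},\qquad\sum_\alpha\langle D_{X_\alpha}b,q_\alpha\rangle\ge1/C.\tag{2}$$
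Constants implied by $\lesssim$ and $O(\cdot)$ depend only on $\mathfrak k$ and on a number $\lambda$, which is chosen in terms of $\mathfrak k$. A subscript $L$ allows dependence on $L$. No constant depends on $j$.

**Two norms and a current.** For $\Phi\in L^2(I,\mathfrak k^m)$, extended by zero, put
$$Z(\Phi)=\|\Phi\|^2_{H^{-1/4}(\mathbb R^3)},\qquad Y(\Phi)=\|\Phi\|^2_{H^{-5/4}(\mathbb R^3)}.$$
Hölder's inequality, and a split into low and high frequencies, give
$$Y\le Z\le Y^{1/5}\|\Phi\|_2^{8/5},\qquad Z\lesssim\|\Phi\|_1^{1/3}\|\Phi\|_2^{5/3}.\tag{3}$$
We have $Z=\iint\kappa(x-y)\langle\Phi(x),\Phi(y)\rangle$, where the radial kernel $\kappa$ has symbol $\hat\kappa=\langle\xi\rangle^{-1/2}$ and $\langle\xi\rangle^2=1+|\xi|^2$. Direct differentiation gives
$$|\nabla\hat\kappa|\lesssim\langle\xi\rangle^{-3/2},\qquad|\nabla^2\hat\kappa|\lesssim\langle\xi\rangle^{-5/2},\qquad-\Delta\hat\kappa\ge\tfrac14\langle\xi\rangle^{-5/2}.\tag{4}$$
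The last inequality is the step that requires three dimensions.

For $\chi\in\{1,x_1,x_2,x_3\}$ and $k\le3$, define
$$J^\chi(\Phi,\Phi')_k=\iint\chi(x)(y-x)_k\,\kappa(x-y)\sum_i[\Phi_i(x),\Phi'_i(y)]\,dx\,dy,\qquad\psi_k(x)=\int_I(y-x)_k\,\kappa(x-y)\,dy.$$
The form $J^1$ is symmetric, and $\int_I\psi_k=0$. On functions supported in $I$, multiplication by $\chi$ is bounded in both norms. With (4), this gives
$$|J^\chi(\Phi,\Phi')|+|J^\chi(\Phi',\Phi)|\lesssim\sqrt{Y(\Phi)Z(\Phi')},\qquad\Big|\int\chi\Phi\Big|+\Big|\int\psi_k\Phi\Big|\lesssim\sqrt{Y(\Phi)}.\tag{5}$$

Write $J^\chi=J^\chi(\Phi,\Phi)$ and $J=J^1$. Consider a rotation $\dot\Phi=[c+q\cdot x,\Phi]$, with $c\in\mathfrak k$ and $q\in\mathfrak k^3$. Invariance of the inner product and the Jacobi identity give
$$\dot Z=-\langle q,J\rangle,\qquad\dot J=[c,J]+\sum_l[q_l,J^{x_l}]+H_0q,\tag{6}$$
where
$$(H_0q)_k=\sum_{l,i}\iint(y-x)_k(y-x)_l\,\kappa(x-y)\,[\Phi_i(x),[q_l,\Phi_i(y)]].$$
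By (4),
$$\|H_0\|\lesssim Y,\qquad\operatorname{tr}H_0=\iint|x-y|^2\kappa(x-y)\langle\Phi(x),\Phi(y)\rangle\ge Y/4.\tag{7}$$

**The recursion.** Put $T=L^{7/4}$ and $\eta=L^{-1/20}$. Divide $I$ into $L^3$ equal children, and repeat to depth $j$. When working in a cube $Q$ of side $\ell$ and centre $x_Q$, we rescale it to $I$.

Each cube receives a *state* $z=(b,u,v)$, with $b\in\mathfrak k^3$ and $u,v\in(\mathfrak k^3)^3$. It also receives a number $a\ge0$ and a *weight* $w=1+a$. At depth $j$, let $B(x)=\ell A(x_Q+\ell x)$, so that $|B|\le1$, and set
$$b=\int B,\qquad u_l=\int x_lB,\qquad v=0,\qquad a=1.$$

In any other cube, label the children by their centres $y$, and write $\mathbb E$ for the average over children. Put
$$\bar w=\mathbb Ew_y,\qquad\varphi=\mathbb Ea_y/\bar w=1-1/\bar w.$$
On child $y$, define piecewise constant fields by
$$B=Lb_y/\bar w,\qquad U=u_y/\bar w,\qquad V=v_y/\bar w,\qquad\Phi=(B,\sqrt L\,U,\sqrt L\,V).$$
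With $Z$, $Y$ and $J^\chi$ evaluated on this $\Phi$, set
$$\theta=\frac1{1+Z/T^2},\qquad a=\frac{\theta Y}T,\qquad b=\theta\Big(\int B+\frac\lambda TJ\Big),$$
$$u_l=\theta\Big(\int x_lB+\int U_l+\frac\lambda TJ^{x_l}\Big),\qquad v_k=\theta\Big(\int\psi_kB+\int V_k\Big).$$
The variables $u$ and $v$ record terms linear in the field, which would otherwise accumulate across scales.

By (5) and $\theta(1+\sqrt Z/T)^2\le2$, every cube satisfies
$$|z|^2\lesssim Ta,\qquad a\le T.\tag{8}$$
The first bound holds for each summand of $z$ separately. Applied to the children, it gives $\|\Phi\|_2^2\lesssim L^2T\varphi$ and $\|U\|_2^2\lesssim T\varphi$. So by (3),
$$1-\theta=\theta Z/T^2\lesssim L^{8/5}T^{-1}a^{1/5}\varphi^{4/5}\le\eta^2(a+\varphi).\tag{9}$$

**Responses.** Fix a smooth $X$. In the cube $Q$, put $X_Q(x)=\ell^{-1}X(x_Q+\ell x)$, and let a dot denote $\ell^{-1}D_X$. Let $c+q\cdot x$ be the $L^2(I)$ projection of $X_Q$ onto affine functions, and let $\beta$ be the $L^2$ norm of the remainder. Define
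$$r=\dot b-[c,b]-\sum_l[q_l,u_l],\qquad\tau=(\dot u,\dot v)-[c,(u,v)],\qquad\rho^2=\frac{|\tau|^2}T+\frac{\dot w^2}w.$$
Let $\Lambda_v$ be the operator on $\mathfrak k^3$ given by $(\Lambda_v\sigma)_k=\frac{2\lambda}T\sum_i[v_{k,i},\sigma_i]$. By (8), $\|\Lambda_v\|\lesssim\sqrt{a/T}$. For large $L$ we can therefore define the *normalized response* $\sigma$ by
$$r=w\sigma+\Lambda_v\sigma.$$

Quantities with a subscript $y$ are computed in the child's own units. Put
$$\bar\sigma=\frac{\mathbb E\,w_y\sigma_y}{\bar w},\qquad\mathrm{Var}=\frac{\mathbb E\,w_y|\sigma_y-\bar\sigma|^2}{\bar w},\qquad\bar\rho^2=\frac{\mathbb E\rho_y^2}{\bar w},$$
$$E^2=\mathrm{Var}+\bar\rho^2+\Big(\frac aw+\varphi\Big)|\bar\sigma|^2+(a+\varphi)|q|^2+C_L\beta^2,$$
where $C_L$ is a sufficiently large constant.

**Lemma 1** (One step)**.** *There is $\lambda$ such that, for all large $L$, every cube with children has an operator $H$ on $\mathfrak k^3$, independent of $X$, with $\|H\|\lesssim1$, $\operatorname{tr}H\ge1$ and*
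$$|w\sigma-\bar\sigma-aHq|\lesssim\eta\sqrt{a+\varphi}\,E,\qquad\rho\lesssim\sqrt a\,|q|+\eta E.$$

*Proof. Step 1: the input.* We have $c_y=L(c+q\cdot y)+O_L(\beta)$ and $q_y=q+O_L(\beta)$. The child's dot is $L$ times the parent's. Let $\gamma=\mathbb E\dot w_y/(L\bar w)$, so that $|\gamma|\le\bar\rho/L$ by Cauchy–Schwarz. Differentiating $\Phi$ gives
$$\dot\Phi=[c+q\cdot x,\Phi]-\gamma\Phi+(\bar\sigma,0,0)+R,\tag{10}$$
where on child $y$
$$R=\Big(\frac{r_y}{\bar w}-\bar\sigma+\sum_l[q_l,U_l],\ \frac{\tau_y}{\sqrt L\,\bar w}\Big)+[q\cdot(y-x),\Phi]+R'.$$
Here $\|R'\|_2=O_L(\beta\sqrt\varphi)$ by (8). We choose $C_L$ so that $\|R'\|_2\le\eta\sqrt\varphi\,E$.

We claim that
$$\theta Z(R)\lesssim\eta^2TE^2.\tag{11}$$
There are four terms besides $R'$.

- Write
$$\frac{r_y}{\bar w}-\bar\sigma=\frac{w_y(\sigma_y-\bar\sigma)}{\bar w}+\frac{(a_y-\mathbb Ea_y)\bar\sigma}{\bar w}+\frac{\Lambda_{v_y}\sigma_y}{\bar w}.$$
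By (8) and Cauchy–Schwarz, this has $L^1$ norm $\lesssim E$ and $L^2$ norm $\lesssim\sqrt T\,E$. By (3), its $Z$ is $\lesssim T^{5/6}E^2$.
- Since $Y(U)\le Y/L$, (3) gives $Z(U)\lesssim L^{-1/5}(Y+T\varphi)$. Hence $\theta Z(U)|q|^2\lesssim L^{-1/5}TE^2$.
- The term containing $\tau_y$ has squared $L^2$ norm at most $T\bar\rho^2/L$.
- The term $[q\cdot(y-x),\Phi]$ has squared $L^2$ norm $\lesssim T\varphi|q|^2$ and mean zero on every child. By the Poincaré inequality, its $H^{-1}$ norm is $\lesssim L^{-1}$ times its $L^2$ norm. By interpolation, its $Z$ is $\lesssim L^{-1/2}T\varphi|q|^2$.

This proves (11).

Integrate the first component of (10), using
$$\mathbb Er_y/\bar w=\bar\sigma+\Lambda_{\int V}\bar\sigma+O\big(T^{-1/2}\sqrt{\varphi\,\mathrm{Var}}\big).$$
We obtain
$$\int\dot B=\Big[c,\int B\Big]+\sum_l\Big[q_l,\int x_lB+\int U_l\Big]-\gamma\int B+\bar\sigma+\Lambda_{\int V}\bar\sigma+O(\eta\sqrt\varphi\,E).\tag{12}$$

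*Step 2: the cutoff.* By (9) and $1-\theta\le1$, we have $\sqrt{1-\theta}\,|\bar\sigma|\lesssim E$. Applying (9) again gives
$$(1-\theta)|\bar\sigma|\lesssim\eta\sqrt{a+\varphi}\,E.\tag{13}$$
By (6) and (10),
$$\frac{\dot\theta}\theta=\frac{\theta\langle q,J\rangle}{T^2}+\zeta,\qquad|\zeta|\lesssim|\gamma|+\frac{\theta\sqrt Z}{T^2}\big(|\bar\sigma|+\sqrt{Z(R)}\big).$$
Now $\theta\sqrt Z/T^2=\sqrt{\theta(1-\theta)}/T$ and $\sqrt T/L\le\eta$. So (11) yields
$$|\gamma|+|\zeta|\lesssim\eta E/\sqrt T.\tag{14}$$

*Step 3: the main response.* By (5), (6) and (10),
$$\frac\lambda T\dot J=\frac\lambda T\Big([c,J]+\sum_l[q_l,J^{x_l}]+H_0q-2\gamma J\Big)+\Lambda_{\int\psi B}\bar\sigma+O\Big(\frac{\sqrt{YZ(R)}}T\Big).$$
After multiplication by $\theta$, the last term is $O(\eta\sqrt a\,E)$ by (11). The terms of $\dot b$ containing $\gamma$ or $\zeta$ obey the same bound, by (8) and (14). Adding (12), we find that the commutators cancel those in the definition of $r$, and
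$$r=\theta\bar\sigma+\Lambda_v\bar\sigma+aHq+O(\eta\sqrt{a+\varphi}\,E),\qquad aHq=\frac{\theta\lambda}TH_0q+\frac{\theta\langle q,J\rangle}{T^2}\,b.\tag{15}$$
The second equation defines $H$. If $a=0$, then $\Phi=0$ and we take $H$ to be the identity.

Equations (5), (7) and (8) give $\|H\|\lesssim1$. In the trace, the contribution of $|J|^2$ is nonnegative, so
$$a\operatorname{tr}H\ge\frac{\lambda a}4-\frac{\theta^2|J|\,|\int B|}{T^2}\ge\Big(\frac\lambda4-C'\Big)a,$$
with $C'$ independent of $\lambda$. We take $\lambda=4(C'+1)$.

By (13) and (15),
$$(w+\Lambda_v)(\sigma-\bar\sigma)=a(Hq-\bar\sigma)+O(\eta\sqrt{a+\varphi}\,E).$$
Dropping $\Lambda_v$ from the left side adds an error of the same order, because $\sqrt{a/T}\,(a/w)|Hq-\bar\sigma|\lesssim\eta\sqrt a\,E$. This proves the first estimate.

*Step 4: the other responses.* Insert (10) into the formulas for $u$ and $v$. The rotation by $c$ cancels in $\tau$. The remaining contributions are as follows.

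- The rotation by $q\cdot x$, including its effect on $\theta$, contributes $O(\sqrt{Ta}\,|q|)$ by (5).
- The terms with $\gamma$, $\zeta$ or $R$ contribute $O(\eta\sqrt T\,E)$, by (8), (11) and (14).
- The constant $\bar\sigma$ contributes only through $J^{x_l}$, since $x_l$ and $\psi_k$ have mean zero. Its contribution is $O(\sqrt{a/T}\,|\bar\sigma|)=O(E)$.

Hence $|\tau|/\sqrt T\lesssim\sqrt a\,|q|+\eta E$. In the same way, differentiating $a=\theta Y/T$ gives
$$|\dot w|\lesssim a\big(|q|+|\gamma|+|\zeta|\big)+\sqrt{a/T}\,|\bar\sigma|+\eta\sqrt a\,E\lesssim\sqrt w\,\big(\sqrt a\,|q|+\eta E\big).\qquad\square$$

**Induction on scales.** For a fixed $S\in\mathfrak k^3$, put $\Psi=w|\sigma-S|^2+\rho^2$. The corresponding quantity for the children is
$$\bar\Psi=\mathbb E\Psi_y/\bar w=|\bar\sigma-S|^2+\mathrm{Var}+\bar\rho^2.$$
Let $f=\bar\sigma-S$ and $h=Hq-S$. We use the identity
$$\frac{|f+ah|^2}w=|f|^2+a|h|^2-\frac aw|f-h|^2.$$
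By Lemma 1, $\Psi$ exceeds this by at most a constant times
$$a|q|^2+\eta\Big(E^2+\Big(\frac aw+\varphi\Big)|f|^2+(a+\varphi)|h|^2\Big).$$
For large $L$, the multiples of $\eta\,\mathrm{Var}$ and $\eta\bar\rho^2$ are absorbed in $\bar\Psi$. The multiple of $\eta\frac aw|f|^2$ is absorbed using $|f|^2\le2|f-h|^2+2|h|^2$. Thus, for some $C_0\ge1$ independent of $L$,
$$\Psi\le(1+C_0\eta\varphi)\bar\Psi+a\big(|S|^2-2\langle S,Hq\rangle+C_0|q|^2\big)+C_0\eta(a+\varphi)\big(|S|^2+|q|^2\big)+O_L(\beta^2).\tag{16}$$
We apply (16) twice.

*The divergence.* Take $X=X_\alpha$, so that $q=q_\alpha$ and $\beta=0$ in every cube. Take $S=\mu q_\alpha$, with $\mu=n_0C_0$. Let $\Theta$ be the sum of the resulting $\Psi$ over $\alpha$, and put $\Gamma=n_0\mu^2$. Since $\operatorname{tr}H\ge1$, (16) gives
$$\Theta\le(1+C_0\eta\varphi)\bar\Theta+a(\Gamma-3)+O\big(\eta(a+\varphi)\big).$$
We claim that, for large $L$, every cube satisfies
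$$\Theta\le(\Gamma-1)w-a.$$
At depth $j$ we have $w=2$, $\sigma=q_\alpha/2$ and $\rho^2\lesssim1/T$, so the claim holds. If it holds for the children, then $\bar\Theta\le\Gamma-1-\varphi$, and the preceding inequality gives it for the parent.

In the top cube, the claim implies $|\sigma_\alpha|\lesssim1$ and $\sum_\alpha\langle\sigma_\alpha,q_\alpha\rangle\ge1/(2\mu)$. There $c=0$, and the term $\sum_l[q_l,u_l]$ is orthogonal to $q_\alpha$, since $\langle[e,\cdot],e\rangle=0$. Hence
$$\sum_\alpha\langle D_{X_\alpha}b,q_\alpha\rangle\ge w\Big(\frac1{2\mu}-O(T^{-1/2})\Big)\ge\frac1{4\mu}.$$
We now fix $L$, large enough that also $C_0\eta\le\frac14$.

*The energy bound.* Take $S=0$ and any smooth $X$. Let $\mathcal E_Q$ be the mean of $|\nabla X|^2$ over $Q$, and put
$$\mathcal B_Q=\sum_{Q'\subseteq Q}\frac{|Q'|}{|Q|}\beta_{Q'}^2.$$
Then $\mathcal E=\mathbb E\mathcal E_y$, $\mathcal E_y\le L^3\mathcal E$ and $\mathcal B=\beta^2+\mathbb E\mathcal B_y$. The Poincaré inequality gives $|q|^2+\beta^2\lesssim\mathcal E$. So (16) reads
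$$\Psi\le(1+\varphi/4)\bar\Psi+C_1(a+\varphi)\mathcal E+C_1\beta^2$$
for a constant $C_1$ depending on $L$. We claim that
$$\Psi\le C_2(\mathcal E+\mathcal B)+C_1a\mathcal E$$
in every cube, provided $C_2\ge4L^3C_1$ is large enough. At depth $j$ this follows from $\Psi\lesssim\mathcal E$. If it holds for the children, then
$$\bar\Psi\le C_2(1-\varphi)(\mathcal E+\mathbb E\mathcal B_y)+C_1L^3\varphi\mathcal E\le C_2(1-\varphi/2)(\mathcal E+\mathbb E\mathcal B_y).$$
Since $(1+\varphi/4)(1-\varphi/2)\le1-\varphi/4$, it holds for the parent.

It remains to bound $\mathcal B_I$. Extend $X$ boundedly to $H^1(\mathbb R^3)$. At side $\ell$, approximate the frequencies above $1/\ell$ by zero, and the others by an affine function on each cube. This gives
$$\mathcal B_I\lesssim\sum_\ell\int\min(\ell^{-2},\ell^2|\xi|^4)\,|\hat X|^2\,d\xi\lesssim\|X\|_{H^1(I)}^2.$$
Together with (8), this bounds $\dot b$ in the top cube and proves (2).

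**Passing to the manifold.** Choose a chart containing $I\times[-\frac12,\frac12]^{d-3}$, and extend the $X_\alpha$ smoothly from this box to $M$. Let $F_j(g)$ be the average of $b$ over the three-dimensional slices of the box, written in the basis $q_\alpha$. It satisfies (2) with the $H^1(M)$ norm, once $j$ is large in terms of $\|g\|_{C^1}$.

Put $h_t=\exp(\sum_\alpha t_\alpha X_\alpha)$. Then $\partial_\alpha h_t\,h_t^{-1}=X_\alpha+O(|t|)$ in $C^1$. So, on a fixed small ball and for large $j$, the vector field $t\mapsto F_j(h_tg)$ has divergence at least $1/(2C)$. Take $\pi$ supported in this ball and integrate by parts. This gives (1) for $2CF_j$.

Let $F$ be the pointwise limit of $2CF_j$ along a free ultrafilter. It is bounded, and $|F(e^Xg)-F(g)|\le2C^2\|X\|_{H^1}$. Inequality (1) passes to the limit because the functions of $t$ are equi-Lipschitz.

A smooth $k$ near $1$ in $\mathcal G^{1,2}$ has a smooth logarithm that is small in $H^1$.Hence $F$ is an observable on the dense subgroup of smooth maps. It extends to $\mathcal G^{1,2}$, and (1) extends with it. □

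## B Proof of Proposition 2

Regard $K$ as a group of orthogonal matrices. Rescale the cube to $P=[0,N]^D$, with its unit cubical cells, and put $h=e^X$. On each cell $Q$, the map $h$ is within $O(1/N)$ of a constant $h_Q$ in the Lipschitz norm. Distances below are in this norm, cell by cell. Constants may depend on $K$, $D$ and $X$, but not on $N$.

**Periods.** The groups $\pi_k(K)$ are finitely generated, and the rational Hurewicz map of $K$ is injective [13, Appendix]. So there is a closed bi-invariant $k$-form $\omega_k$, with values in $\mathbb R^{m_k}$, whose periods map $\pi_k(K)$ onto $\mathbb Z^{m_k}$ with kernel the torsion subgroup. Since $K$ is semisimple, $m_1=0$.

Identify $\xi\in\mathfrak k$ with the vector field that generates left multiplication. Cartan's formulas give $\iota_{[\xi,\xi']}\omega_k=\pm d\,\iota_\xi\iota_{\xi'}\omega_k$. Since $\mathfrak k=[\mathfrak k,\mathfrak k]$, we can write
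$$\iota_\xi\omega_k=d\vartheta_{k,\xi},\qquad\text{with }\vartheta_{k,\xi}\text{ linear in }\xi.\tag{17}$$

A Lipschitz map $f$ on a $k$-cell is *neutral* if $\int f^*\omega_k=0$. This depends only on its homotopy class relative to the boundary. A map on the $k$-skeleton is *admissible* if it has a neutral extension over every $(k+1)$-cell.

We construct, by induction on $k$, a random admissible map $g$ on the $k$-skeleton with two properties.

(a) Its restrictions to cells lie in a compact set $\mathcal K_k\subset\mathrm{Lip}([0,1]^k,K)$. This set is independent of $N$ and invariant under left multiplication by constants.

(b) Two samples can be coupled so that $g'$ is within $O(1/N)$ of $hg$ on every cell.

The law will not depend on $X$. For $k=0$, take independent Haar variables. The case $k=D$ is the proposition, after rescaling. Assume now that the construction is done for $k-1$.

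**Filling one cell.** Fix a bounded linear extension operator $\mathrm{Ext}$ for Lipschitz functions, from the boundary of the $k$-cube to the cube. If two boundary maps $b,b'$ are close, then
$$f\mapsto\exp\big(\mathrm{Ext}\log(b'b^{-1})\big)f\tag{18}$$
identifies their extensions, and their homotopy classes of extensions. By Stokes' theorem, it changes periods by $O(\|b-b'\|)$ when $b,b'$ range over a bounded set. If both have a neutral extension, all these periods are integral, so (18) preserves neutrality.

Let $\mathcal Z$ be the set of pairs $z=(b,c)$ in which every face of $b$ lies in $\mathcal K_{k-1}$ and $c$ is a neutral class of extensions of $b$. The same estimate shows that the set of $b$ that occur is closed. Each has finitely many neutral classes. So $\mathcal Z$ is a finite covering of a compact metric space, and we give it the local metric of the base.

**Lemma 2** (Random fillings)**.** *For $z=(b,c)\in\mathcal Z$ there is a distribution $\mu_z$ on the maps in $c$, with the following properties. All $\mu_z$ are supported in one compact set, and the family is equivariant under constants. If $z,z'$ are at small distance $\varepsilon$, then $\mu_z$ and $\mu_{z'}$ can be coupled at distance $O(\varepsilon)$ almost surely.*

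*Proof.* Formula (18) gives local Lipschitz sections $z\mapsto f_i(z)\in c$. Choose finitely many, indexed by $i\le r$, with a subordinate Lipschitz partition of unity $(\phi_i)$.

Near any point $z_0$ where $f_i$ and $f_j$ are both defined, they are joined within $c$ by a path that is Lipschitz in $z$ and in its parameter $t\in[0,1]$. Indeed, $f_j(z_0)f_i(z_0)^{-1}$ is null-homotopic relative to the boundary, so it is a product of exponentials of Lipschitz maps vanishing there. For nearby $z$ one more such factor suffices. Multiplying all the exponents by $t$ gives the path.

For each $i$ and $j$, choose finitely many of these paths. Give each a Lipschitz cutoff $\chi$ supported in its domain, so that some cutoff equals $1$ at every point near $\operatorname{supp}\phi_i\cap\operatorname{supp}\phi_j$. Let $\zeta:[0,1]\to[0,1]$ be Lipschitz, equal to $0$ below $1/(4r)$ and to $1$ above $1/(2r)$.

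Let $\gamma_i(z)$ be the loop, parametrized by $[0,1]$, that starts at $f_i(z)$ and runs out and back along each path from $f_i$ in turn, as far as $t=\chi(z)\zeta(\phi_i(z))$. Define
$$\mu_z=\sum_i\phi_i(z)\,\gamma_i(z)_*\mathrm{Leb}.$$

In $\mu_{z'}$, replace each $\gamma_i(z')$ by $\gamma_i(z)$. This moves points by $O(\varepsilon)$ and gives a measure $\mu'$ within $O(\varepsilon)$ of $\mu_z$ in total variation.

Consider the loops $\gamma_i(z)$ with $\phi_i(z)+\phi_i(z')>0$. Their union is connected, because a loop with $\phi_i(z)\ge1/r$ visits the starting points of all the others. Each of them is either constant or has weight at least $1/(8r)$ in $\mu'$.

Let $S$ be a nonempty closed subset of this union, and let $S^t$ be its closed $t$-neighbourhood. If $S^t$ does not contain the union, the distance to $S$ takes every value in $(0,t)$ on it. The loops are uniformly Lipschitz, so $\mu'(S^t\setminus S)$ is then at least a constant times $t$. For a suitable $t=O(\varepsilon)$, it follows that
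$$\mu_z(S)\le\mu'(S^t)\qquad\text{for every closed }S.$$
By Strassen's theorem [17], this condition gives a coupling at distance at most $t$.

Finally, replace $\mu_z$ by $\int_Ka^{-1}\mu_{az}\,da$. This makes the family equivariant and keeps the other properties. □

**Filling all cells.** Given $g$ on the $(k-1)$-skeleton, assign a neutral class to each $k$-cell. Call the assignment *consistent* if the resulting maps extend to the $(k+1)$-skeleton.

Consistent assignments exist. The obstruction cocycle of any assignment has zero periods, so it takes values in the torsion of $\pi_k(K)$. Since $P$ is contractible, it is the coboundary of a torsion-valued cochain. Correcting the assignment by this cochain removes the obstruction and preserves neutrality.

Choose a consistent assignment uniformly from this finite set. Then fill the cells independently using Lemma 2, and call the result $f$.

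To couple, write $g'=uhg$, and extend $u$ over the $k$-cells by $\exp\mathrm{Ext}\log u$. The map $uh$ extends continuously to all of $P$, so multiplication by it preserves extendability. On a cell $Q$, it induces the identification (18) between the classes for $h_Qg$ and those for $g'$, so it also preserves neutrality. It is therefore a bijection between the consistent assignments for $g$ and for $g'$, and it preserves the uniform law.

Lemma 2 now couples $f'$ within $O(1/N)$ of $h_Qf$, and hence of $hf$. The couplings can be chosen measurably, since all the spaces involved are compact metric spaces.

Next, precompose each filling with a fixed Lipschitz self-map of the cell that fixes the boundary and collapses a central subcube to a point. This keeps the classes and the coupling estimate, and it makes $f$ constant on each central subcube.

**Restoring admissibility.** Put $\omega=\omega_{k+1}$, $m=m_{k+1}$ and $\mathbb T=\mathbb R^m/\mathbb Z^m$. The periods of extensions of $f$ over the $(k+1)$-cells define a cocycle $W(f)\in C^{k+1}(P;\mathbb T)$. It vanishes exactly when $f$ is admissible.

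The *flux* of a homotopy $f_t$ through a $k$-cell $Q$ is the integral of the pullback of $\omega$ over $[0,1]\times Q$. With $\delta$ the coboundary, Stokes' theorem gives
$$W(f_1)-W(f_0)=\delta(\text{flux}).\tag{19}$$

A null-homotopic map supported in the central subcube has a flux in $\mathbb T$, namely that of a homotopy from $1$. This flux is additive over disjoint supports and unchanged by rescaling. There is a smooth family $\Pi(\theta)$, $\theta\in\mathbb T$, of such maps with flux exactly $\theta$.

To construct it, represent a basis of $\pi_{k+1}(K)$ modulo torsion by smooth loops of maps with disjoint supports. Their product $\Pi_0(\theta)$ has flux $\theta+e(\theta)$, for some smooth $e:\mathbb T\to\mathbb R^m$. This self-map of $\mathbb T$ has degree one, so it is a local diffeomorphism near some point. That gives a smooth family $\Pi_1(y)$, for small $y\in\mathbb R^m$, with flux $y$ plus a constant. For a large integer $r$, place rescaled copies of $\Pi_0(\theta)$ once and of $\Pi_1(-e(\theta)/r)$ $r$ times side by side. A translation of $\theta$ then gives $\Pi$.

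For a cochain $\theta\in C^k(P;\mathbb T)$, let $f^\theta$ equal $f\,\Pi(\theta_Q)$ on each cell $Q$. Since $f$ is constant on the central subcubes, (19) gives
$$W(f^\theta)=W(f)+\delta\theta.$$
As $P$ is contractible, the solutions of $\delta\theta=-W(f)$ form a coset of the compact group $\ker\delta$. Draw $\theta$ from Haar measure on this coset. Then $f^\theta$ is admissible and satisfies (a).

For (b), it suffices to find a real cochain $\epsilon=O(1/N)$ with $W(f')-W(f)=\delta\epsilon$. The translation $\theta'=\theta-\epsilon$ then couples the two Haar measures, and it changes $\Pi$ by $O(1/N)$.

Join $f$ to $hf$ by $f_t=e^{tX}f$, and join $hf$ to $f'$ by short geodesics. The second homotopy has flux $O(1/N)$. For the first, freeze $X$ at its value $X_Q$ at the centre of $Q$, which costs $O(1/N)$. By (17) and Stokes' theorem, the flux through $Q$ is then
$$\int_0^1\!\!\int_{\partial Q}f_t^*\vartheta_{k+1,X_Q}\,dt+O(1/N).$$
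On each face of $Q$, replace $X_Q$ by the value of $X$ at the centre of that face, at a further cost of $O(1/N)$. The main term becomes the coboundary of a $(k-1)$-cochain, so it drops out of (19). What remains is the required $\epsilon$. This completes the induction. □

## C Further related work

**Induction on scales.** The recursion of Appendix A is a block-spin transformation in the sense of Kadanoff [9]. The invariants propagated by (16) follow the Bellman function method [14]. The bound on $\mathcal B_I$ is an $L^2$ case of Dorronsoro's theorem [4]. The dimension enters through transience, and the link between recurrence and amenability is familiar from discrete groups [8].

**Topology of lattice fields.** Cell-by-cell interpolation of lattice gauge fields goes back to Lüscher [10]. The cocycle $W$ of Appendix B is a Wess–Zumino term [19]. Circle-valued variables that record such terms on a lattice appear in the work of Chen [3]. Here they serve to keep the winding numbers bounded under a coupling that preserves the law exactly.
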